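\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\st}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{A complete inertia law for Hermitian pencils\\ and matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inertias of two Hermitian matrices $A$ and $B$ restrict the numbers of positive, zero, negative, nonreal and infinite eigenvalues of the pencil $A-zB$. Nakatsukasa and Noferini bounded each of these five numbers. We determine exactly which quintuples occur, for every pair of inertias and every normal rank. The answer is a short list of linear inequalities and parity conditions, and it gives the extreme values of each number in closed form. It is a special case of a law for complex Hermitian matrix polynomials of any degree, regular or singular, whose inertia is prescribed at finitely many points of the extended real line. We characterize the possible numbers of eigenvalues at those points, between them, and off the real line, with algebraic and geometric multiplicities counted simultaneously.
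\end{abstract}

\section{Introduction}
For a Hermitian matrix $A\in\C^{n\times n}$, let $n_+(A)$, $n_0(A)$ and $n_-(A)$ count its positive, zero and negative eigenvalues. These three numbers form the \emph{inertia} of $A$, and $s(A)=n_+(A)-n_-(A)$ is its \emph{signature}. By Sylvester's law \cite{HJ}, the inertia is a complete invariant for congruence. One consequence is that, for $B$ positive definite, the inertia of $A$ tells us how many eigenvalues of $A-zB$ have each sign.

For a general Hermitian $B$ this is no longer so, and there may also be nonreal or infinite eigenvalues. Nakatsukasa and Noferini \cite{NN} therefore define the inertia of the pencil $A-zB$ to be the quintuple
\begin{equation}\label{eq:quint}
(n_+,\,n_0,\,n_-,\,n_C,\,n_\infty)
\end{equation}
of its numbers of positive, zero, negative, nonreal and infinite eigenvalues, counted with algebraic multiplicity. Put $n_R=n_++n_0+n_-$, $\delta=n_0(A)-n_0(B)$, and
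\begin{align*}
N_{++}&=\max\{n_+(A)+n_+(B),\ n_-(A)+n_-(B)\},\\
N_{+-}&=\max\{n_+(A)+n_-(B),\ n_-(A)+n_+(B)\}.
\end{align*}
Their main result \cite[Theorem 4]{NN} consists of the bounds\footnote{Statements and numbering are quoted from the arXiv version of November 2017. We have seen only the abstract of the later journal version. It may revise individual bounds, and we claim no priority for any one-at-a-time bound that appears there.}
\begin{equation}\label{eq:NN}
\begin{aligned}
N_{++}-n&\le n_+\le 2n-|\delta|-N_{+-}, &\quad \delta&\le n_0\le 3n-N_{++}-N_{+-}-n_0(B),\\
N_{+-}-n&\le n_-\le 2n-|\delta|-N_{++}, & -\delta&\le n_\infty\le 3n-N_{++}-N_{+-}-n_0(A),
\end{aligned}
\end{equation}
together with $0\le n_C\le2\min\{n_\pm(A),n_\pm(B)\}$ and $|s(B)|\le n_R\le\rank B$. They observe that the four upper bounds in \eqref{eq:NN} need not be attained, and they leave open the best lower bound for $n_R$ in terms of both inertias \cite[Remarks 8 and 9]{NN}. We will also see that the bound $|s(B)|\le n_R$ can fail when $B$ is singular.

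Several other works relate signatures to real eigenvalues. Carlson \cite{Carlson} and Johnson \cite{Johnson} studied the eigenvalues of a product of two Hermitian matrices. The canonical form under congruence \cite{LR} gives the inertias of $A$ and $B$ from the complete block structure of a pencil and its signs, and the generic block structures are found in \cite{DDD}. For matrix polynomials, Koll\'ar and Miller \cite{KM} derive index theorems from the graphs of the eigenvalue curves. Mehrmann, Noferini, Tisseur and Xu \cite{MNTX} prove a global constraint on the sign characteristic that covers singular polynomials. Gilmer and Livingston \cite{GL} bound the one-sided jumps of the signature function of a link by multiplicities of roots, using a local analysis close to our Lemma~\ref{lem:local}. More recently, Aydi, Kchaou and Trunk \cite{AKT} bounded the nonreal spectrum of Hermitian operator pencils by Krein space methods. To our knowledge, the set of all quintuples \eqref{eq:quint} compatible with two arbitrary inertias has not been described.

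Our aim is to describe this set. Theorem~\ref{thm:pencil} does so for each normal rank, with no assumption on $A$ or $B$. Every valid restriction on \eqref{eq:quint} in terms of the two inertias and the normal rank is therefore a consequence of it. Theorem~\ref{thm:general} solves the same problem for complex Hermitian matrix polynomials of any degree, with the inertia prescribed at any finite number of points. This is the information that one obtains by computing $LDL^*$ factorizations at several shifts. The difficulty lies at the points where the rank drops. They couple the neighbouring intervals, and lead to inequalities involving alternating sums of signatures.

The paper is organized as follows. Section~\ref{sec:rellich} collects the local facts about eigenvalue curves. Section~\ref{sec:pencil} states the law for pencils and derives the optimal bounds. Section~\ref{sec:poly} proves the law for polynomials and deduces the one for pencils. Geometric multiplicities are added in Section~\ref{sec:geom}, and Section~\ref{sec:ex} gives examples.

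\section{Rellich's eigenfunctions revisited}\label{sec:rellich}
A \emph{Hermitian matrix polynomial of grade} $d\ge1$ is $P(z)=\sum_{i=0}^dz^iA_i$ with $A_i=A_i^*\in\C^{n\times n}$. We allow $A_d=0$ and set $P(\infty)=A_d$. The \emph{normal rank} is $r=\max_z\rank P(z)$, and $P$ is \emph{regular} if $r=n$.

The \emph{geometric multiplicity} of $\lambda\in\C\cup\{\infty\}$ is $r-\rank P(\lambda)$, and $\lambda$ is an eigenvalue if this is positive. The \emph{algebraic multiplicity} of $\lambda\in\C$ is the least order of vanishing at $\lambda$ of an $r\times r$ minor of $P$. That of $\infty$ is the algebraic multiplicity of $0$ for $z^dP(1/z)$. Eigenvalues are counted algebraically unless we say otherwise.

As in \cite{NN}, we use an angular variable to treat $\infty$ like any other point. Let
\[
H(\theta)=\sum_{i=0}^d\sin^i\theta\,\cos^{d-i}\theta\;A_i,\qquad\text{so that}\qquad H(\theta+\pi)=(-1)^dH(\theta).
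\]
For $\theta\in(-\pi/2,\pi/2]$, the matrices $H(\theta)$ and $P(\tan\theta)$ have the same inertia.

\begin{theorem}[Rellich; see {\cite[Sec.~II.6]{Kato}}]
A real analytic Hermitian matrix function on $\R$ can be written as $U(\theta)\diag(\lambda_1(\theta),\dots,\lambda_n(\theta))U(\theta)^*$, with $U$ unitary, the $\lambda_i$ real, and all of them analytic.
\end{theorem}

For our $H$, exactly $r$ of the $\lambda_i$ are not identically zero, and we call these the \emph{eigenfunctions}. The geometric multiplicity of $\tan\theta$ is the number of eigenfunctions that vanish at $\theta$. By the Cauchy--Binet formula, the algebraic multiplicity is the sum of the orders of those zeros.

For an integer $w\ge0$ write
\[
\st{w}=\{-w,-w+2,\dots,w\},\qquad\text{so that}\qquad \st{w}+\st{w'}=\st{w+w'}.
\]

\begin{lemma}\label{lem:local}
Let $u(\theta)$ and $v(\theta)$ be the left and right limits of $n_+(H(\cdot))$ at $\theta$.
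\begin{enumerate}
\item If $\tan\theta$ has geometric multiplicity $g$ and algebraic multiplicity $\mu$, then
\[
n_+(H(\theta))\le u(\theta),\,v(\theta)\le r-n_-(H(\theta)),\qquad u(\theta)+v(\theta)-r-s(H(\theta))\in\st{\mu-g}.
\]
\item If the eigenfunctions have altogether $o$ zeros of odd order in $(\theta,\theta')$, and $\nu$ zeros counted with their orders, then $u(\theta')-v(\theta)\in\st{o}\subseteq\st{\nu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequalities follow from continuity. The contribution of an eigenfunction $\lambda_i$ to $u+v-r-s$ is
\[
\tfrac12\bigl(\sign\lambda_i(\theta-\epsilon)+\sign\lambda_i(\theta+\epsilon)\bigr)-\sign\lambda_i(\theta)
\]
for small $\epsilon>0$. It is $0$ if $\lambda_i(\theta)\neq0$. At a zero of order $k$ it is $0$ for odd $k$ and $\pm1$ for even $k$, so it lies in $\st{k-1}$. Summing proves part~1. For part~2, a zero of odd order changes the number of positive eigenfunctions by $\pm1$, and a zero of even order does not change it.
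\end{proof}

To see why zeros of even order matter, consider
\begin{equation}\label{eq:Jinf}
A-zB=\begin{bmatrix}-z&1\\1&0\end{bmatrix}.
\end{equation}
Here $\det H(\theta)=-\cos^2\theta$, so one eigenfunction touches the axis at $\pi/2$ without crossing it. There are no finite eigenvalues, although $s(B)=1$. Thus $|s(B)|\le n_R$ fails for this pencil.

\section{The inertia law for indefinite pencils}\label{sec:pencil}
Fix two inertias $(a_+,a_0,a_-)$ and $(b_+,b_0,b_-)$ of $n\times n$ Hermitian matrices $A$ and $B$. Let $N_{++}$ and $N_{+-}$ be as in the introduction, and put
\[
a=a_++a_-,\qquad b=b_++b_-,\qquad \alpha=\min(a_+,a_-),\qquad\beta=\min(b_+,b_-).
\]

\begin{theorem}\label{thm:pencil}
Let $r,n_+,n_0,n_-,n_C,n_\infty$ be nonnegative integers. There are invertible $X,Y\in\C^{n\times n}$ such that $X^*AX-zY^*BY$ has normal rank $r$ and inertia $(n_+,n_0,n_-,n_C,n_\infty)$ if and only if the following hold.
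\begin{enumerate}
\item[\rm(i)] $\max(a,b)\le r\le n$ and $n_C$ is even. The number $r-(n_++n_0+n_-+n_C+n_\infty)$ is even and nonnegative, and it is zero if $r=n$.
\item[\rm(ii)] $n_0\ge r-a$ and $n_\infty\ge r-b$. Moreover $n_0=0$ if $r=a$, and $n_\infty=0$ if $r=b$.
\item[\rm(iii)] $n_+\ge N_{++}-r$ and $n_-\ge N_{+-}-r$.
\item[\rm(iv)] $n_++n_0+n_-\ge b-2\alpha$ and $n_++n_\infty+n_-\ge a-2\beta$.
\item[\rm(v)] If $r=a=b$, then $n_+\equiv N_{++}-r\pmod 2$. If both inequalities in {\rm(iii)} are equalities, then $n_0$ is even when $|s(A)|\ge|s(B)|$, and $n_\infty$ is even when $|s(A)|\le|s(B)|$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:deduce}.

\begin{remark}
If $B$ is positive definite, (i)--(iii) force $(n_+,n_0,n_-)=(a_+,a_0,a_-)$, which is the classical law. Conditions (i), (ii) and (iv) give $n_C\le2\min(\alpha,\beta)$. So this bound from \cite{NN} is correct, although its proof there uses $|s(B)|\le n_R$.
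\end{remark}

Seven of the twelve bounds in \cite[Theorem 4]{NN} are shown there to be attained, once negative lower bounds are replaced by $0$. We now find the optimal form of the other five. Write $[x]_+=\max(x,0)$ and
\[
K=[N_{++}-n]_++[N_{+-}-n]_+ .
\]

\begin{theorem}\label{thm:bounds}
The inertia of $A-zB$ satisfies
\begin{align}
n_+&\le\min(a_+,b_+)+\min(a_-,b_-),\label{eq:b1}\\
n_-&\le\min(a_+,b_-)+\min(a_-,b_+),\label{eq:b2}\\
n_0&\le\min(b-K,\ a_0+2\beta)\quad\text{if $a_0>0$ \ (otherwise $n_0=0$)},\label{eq:b3}\\
n_\infty&\le\min(a-K,\ b_0+2\alpha)\quad\text{if $b_0>0$ \ (otherwise $n_\infty=0$)},\label{eq:b4}\\
n_R&\ge b-\min(b,\ 2\alpha,\ \alpha+\beta,\ 2\beta+b_0).\label{eq:b5}
\end{align}
For every pair of inertias, each of these bounds is attained by some pencil.
\end{theorem}

\begin{proof}
The substitutions $B\mapsto-B$ and $A\leftrightarrow B$ reduce \eqref{eq:b2} and \eqref{eq:b4} to \eqref{eq:b1} and \eqref{eq:b3}. We use $|s(A)|=a-2\alpha$, $|s(B)|=b-2\beta$ and
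\begin{equation}\label{eq:ids}
\max(N_{++},N_{+-})=a+b-\alpha-\beta,\qquad N_{++}+N_{+-}=a+b+\max(|s(A)|,|s(B)|).
\end{equation}

\emph{Bound \eqref{eq:b1}.} By (i)--(iii),
\[
n_+\le a+b-r-n_-\le a+b-\max(a,b,N_{+-})=\min(a,\ b,\ a_++b_-,\ a_-+b_+),
\]
which is the stated bound. It is attained by diagonal matrices in which as many nonzero entries of equal sign as possible share a position.

\emph{Bound \eqref{eq:b3}.} We have $n_0\le r-(n_++n_-+n_\infty)$. This is at most $b-K$ by (ii) and (iii), and at most $a_0+2\beta$ by (iv). If $a+b\le n$, the bound equals $b$ and is attained by diagonal matrices with disjoint supports. If $a+b>n$, take
\begin{gather*}
r=n,\qquad n_+=[N_{++}-n]_+,\qquad n_-=[N_{+-}-n]_+,\qquad n_C=0,\\
n_0=\min(b-K,\ a_0+2\beta),\qquad n_\infty=n-K-n_0=\max(b_0,\ a-2\beta-K).
\end{gather*}
Conditions (i) and (iii) are clear. From \eqref{eq:ids},
\[
K\le a+b-n,\qquad K\ge a-2\beta-2b_0,\qquad K+a_0\ge b-\alpha-\beta .
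\]
The first inequality gives $n_0\ge a_0$, and the second gives $n_\infty=0$ when $b_0=0$. Since $r>a$, (ii) follows. The third gives $K+n_0\ge b-2\alpha$, and (iv) follows.

For (v), suppose that $N_{++},N_{+-}\ge n$. If $|s(A)|\le|s(B)|$, then $K=a-2\beta-2b_0$, so $n_\infty=2b_0$ is even. If $|s(A)|\ge|s(B)|$, then $b-K=2(a_0+\alpha)$. In that case $\min(N_{++},N_{+-})=a-\alpha+\beta\ge n$ gives $\beta\ge a_0+\alpha$, so $n_0=2(a_0+\alpha)$ is even. Theorem~\ref{thm:pencil} now provides the pencil.

\emph{Bound \eqref{eq:b5}.} Condition (iv) says that $n_R\ge b-2\alpha$. Adding $n_0\ge r-a$ to the stronger inequality in (iii), or to both, gives
\begin{equation}\label{eq:nR}
n_R\ge b-\alpha-\beta,\qquad n_R\ge b-\min(2\alpha+a_0,\ 2\beta+b_0).
\end{equation}
This proves the bound. To attain it, take the direct sum of $\min(\alpha,\beta)$ copies of $\left[\begin{smallmatrix}-z&1\\1&z\end{smallmatrix}\right]$, whose eigenvalues are $\pm\mathrm i$, and $k=\min([\alpha-\beta]_+,\,b_0,\,b-2\beta)$ copies of \eqref{eq:Jinf} multiplied by $\sign s(B)$. Complete it to the required inertias with a diagonal pencil. Then $n_R=b-2\min(\alpha,\beta)-k$, which is the right-hand side of \eqref{eq:b5}.
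\end{proof}

\section{Polynomial eigenvalue problems and several shifts}\label{sec:poly}
Fix $n,d,m\ge1$ and \emph{nodes} $t_1<\dots<t_m$ in $\R\cup\{\infty\}$. Fix also nonnegative integers $p_j^+,p_j^-$ with $p_j^++p_j^-\le n$. We consider the $n\times n$ Hermitian matrix polynomials of grade $d$ such that
\begin{equation}\label{eq:data}
n_+(P(t_j))=p_j^+,\qquad n_-(P(t_j))=p_j^-\qquad(1\le j\le m).
\end{equation}
The \emph{count vector} $(r;\mu_1,\dots,\mu_m;\nu_1,\dots,\nu_m;c)$ of $P$ is defined as follows. The entry $r$ is the normal rank, $\mu_j$ is the algebraic multiplicity of $t_j$, and $c$ is the number of nonreal eigenvalues. For $j<m$, $\nu_j$ is the number of eigenvalues in $(t_j,t_{j+1})$, and $\nu_m$ is the number on the remaining open arc of $\R\cup\{\infty\}$.

Let $\theta_j=\arctan t_j\in(-\pi/2,\pi/2]$. We extend all sequences to $j\in\Z$ by
\[
\theta_{j+m}=\theta_j+\pi,\qquad \mu_{j+m}=\mu_j,\qquad\nu_{j+m}=\nu_j,\qquad p_{j+m}^{\eps}=p_j^{(-1)^d\eps}\quad(\eps=\pm),
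\]
so that $p_j^\pm=n_\pm(H(\theta_j))$ for all $j$. Put
\[
s_j=p_j^+-p_j^-,\qquad g_j=r-p_j^+-p_j^-,\qquad q_j^+=p_j^+,\qquad q_j^-=r-p_j^-,\qquad N=\sum_{j=1}^m(\mu_j+\nu_j).
\]
For $i<k$ and a sign $\eps$, write $\eps_j=(-1)^{j-i}\eps$ and define
\[
N(i,k)=\nu_i+\sum_{i<j<k}(\mu_j+\nu_j),\qquad
L^\eps(i,k)=p_i^{\eps_i}+p_k^{\eps_k}-r+\sum_{i<j<k}\bigl(r-2p_j^{-\eps_j}\bigr).
\]
Thus $N(i,k)$ counts the eigenvalues strictly between the $i$th and $k$th nodes.

We call a pair $(i,\eps)$ \emph{tight} if $g_i=0$, or if $N(i,k)=L^\eps(i,k)$ for some $k$ with $i<k\le i+m$. Its \emph{parity} is $q_i^\eps+C_i$ modulo $2$, where $C_1=0$ and $C_{j+1}=C_j+\nu_j+\mu_{j+1}$.

\begin{theorem}\label{thm:general}
A vector $(r;\mu_1,\dots,\mu_m;\nu_1,\dots,\nu_m;c)$ of nonnegative integers is the count vector of an $n\times n$ complex Hermitian matrix polynomial of grade $d$ satisfying \eqref{eq:data} if and only if the following hold.
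\begin{enumerate}
\item[\rm(a)] $r\le n$. For every $j$ we have $0\le g_j\le\mu_j$, and $\mu_j=0$ if $g_j=0$.
\item[\rm(b)] $c$ is even. The number $dr-N-c$ is even and nonnegative, and it is zero if $r=n$.
\item[\rm(c)] $N(i,k)\ge L^\eps(i,k)$ for $1\le i\le m$, $\ i<k\le i+m$ and $\eps=\pm$.
\item[\rm(d)] If $m+d$ is even, then $N\ge\sum_{j=1}^mg_j+\bigl|\sum_{j=1}^m(-1)^js_j\bigr|$.
\item[\rm(e)] All tight pairs $(i,\eps)$ with $1\le i\le m$ have the same parity.
\end{enumerate}
\end{theorem}

The proof passes through the unknown inertias just before and just after each node. A \emph{profile} is a sequence of pairs of integers $(u_j,v_j)_{j\in\Z}$ such that
\begin{gather}
q_j^+\le u_j,\,v_j\le q_j^-,\label{eq:P1}\\
u_j+v_j-r-s_j\in\st{\mu_j-g_j},\qquad u_{j+1}-v_j\in\st{\nu_j},\label{eq:P2}\\
(u_{j+m},v_{j+m})=\begin{cases}(u_j,v_j)&\text{if $d$ is even},\\(r-u_j,r-v_j)&\text{if $d$ is odd}.\end{cases}\label{eq:P3}
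\end{gather}
Since $r+s_j\equiv g_j\pmod 2$, every profile satisfies
\begin{equation}\label{eq:par}
u_j\equiv v_j+\mu_j,\qquad v_j+C_j\equiv v_1\pmod2 .
\end{equation}
Theorem~\ref{thm:general} is the combination of Propositions~\ref{prop:real} and~\ref{prop:elim} below.

\subsection{Realizing a profile}
A profile is easily realized by a diagonal matrix polynomial, but the degree may be too large. The next lemma lowers it. Its second step adapts the idea of Kneser's neighbouring lattices \cite{Kneser} to polynomial matrices. Redistributing the degrees of a diagonal matrix is also the strategy for the unstructured inverse problem in \cite{DDV}.

\begin{lemma}\label{lem:degree}
Let $1\le r\le n$, and let $f_1,\dots,f_r$ be real polynomials of degrees $d_i$ with leading coefficients $\pm1$. Suppose that $dr-\sum_id_i$ is even and nonnegative, and is zero if $r=n$. Suppose also that the leading coefficients of the $f_i$ with $d_i\not\equiv d\pmod2$ sum to zero.

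Then there is an $n\times n$ Hermitian matrix polynomial $P$ of grade $d$ and normal rank $r$, with no eigenvalue at $\infty$, that has the same inertia as $\diag(f_1,\dots,f_r)\oplus0_{n-r}$ at every real point, and the same finite eigenvalues with the same algebraic and geometric multiplicities.
\end{lemma}

\begin{proof}
Say that an $r\times r$ Hermitian matrix polynomial $M$ has \emph{weights} $k_1,\dots,k_r\in\Z$ if
\[
\deg M_{ij}\le d+k_i+k_j\quad\text{for all $i,j$},\qquad \deg\det M=dr+2\sum_ik_i,
\]
where $\deg0=-\infty$. We start from $M=\diag(f_1,\dots,f_r)$.

\emph{Step 1: introducing weights.} If $d_i\equiv d\pmod 2$, let $k_i=(d_i-d)/2$. The other indices can be grouped in pairs $i,j$ with opposite leading coefficients and $d_i-d_j=2l\ge0$. A unimodular congruence turns $\diag(f_i,f_j)$ into
\[
\begin{bmatrix}f_i+z^{2l}f_j&z^lf_j\\z^lf_j&f_j\end{bmatrix}.
\]
The leading terms in the first entry cancel, so this block has weights $k_i=(d_i-1-d)/2$ and $k_j=(d_j+1-d)/2$. Now $M$ has weights, and $2\sum_ik_i=\sum_id_i-dr\le0$.

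\emph{Step 2: balancing the weights.} Suppose that two weights differ by at least $2$. Reorder the indices so that $k_1$ is the largest and $k_2$ the smallest. Choose a nonreal $\omega$ with $M(\omega)$ invertible; then $M(\bar\omega)=M(\omega)^*$ is invertible too. Choose $y\in\C^r$ with $y_1=1$ such that $h=M(\omega)y$ has $h_2\ne0$. With $\ee_j$ the standard basis vectors, define $V(z)$ by
\[
V(z)\ee_1=y+\zeta(z-\omega)\ee_2,\qquad V(z)\ee_2=\ee_2,\qquad V(z)\ee_j=\ee_j-\overline{(h_j/h_2)}\,\ee_2\quad(j\ge3),
\]
where $\zeta\in\C$ solves $y^*h+\bar\zeta(\omega-\bar\omega)h_2=0$. Then $\det V=1$ and $\deg V_{ij}\le k_j-k_i$. Hence $\widetilde M(z)=V(\bar z)^*M(z)V(z)$ has the same weights as $M$.

The first column of $\widetilde M(\omega)$ is $V(\bar\omega)^*h=h_2\ee_2$. So for $i\ne2$ the entry $\widetilde M_{i1}$ vanishes at $\omega$, and $\widetilde M_{1i}$ vanishes at $\bar\omega$. It follows that
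\[
M'(z)=\Delta(\bar z)^*\widetilde M(z)\Delta(z),\qquad \Delta(z)=\diag\bigl((z-\omega)^{-1},\,z-\bar\omega,\,1,\dots,1\bigr),
\]
is a Hermitian matrix polynomial; note that $M'_{21}=\widetilde M_{21}$. It satisfies $\det M'=\det M$ and has weights $k_1-1,k_2+1,k_3,\dots,k_r$.

The matrices $M'(z)$ and $M(z)$ are congruent for real $z$, have equal rank for $z\neq\omega,\bar\omega$, and are both invertible at $\omega$ and $\bar\omega$. Thus inertias and multiplicities at finite points are unchanged. The step preserves $\sum_ik_i$ and decreases $\sum_ik_i^2$. After finitely many steps the weights differ by at most $1$. Their sum is nonpositive, so all $k_i\le0$. If $r=n$, their sum is zero, so all $k_i=0$.

\emph{Step 3: removing the weights.} Let $Z(z)=\diag(z^{k_i})$. By the definition of weights, $z^{-d}Z^{-1}MZ^{-1}$ tends to an invertible matrix as $z\to\infty$. If $r=n$, take $P=M$.

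If $r<n$, let $R(z)$ be the $r\times n$ matrix with $R_{ii}=z^{-k_i}$, $R_{i,i+1}=1$ and all other entries zero. Take $P=R^TMR$. Columns $2,\dots,r+1$ of $R$ form a unit triangular matrix, so $R$ consists of the first $r$ rows of a real unimodular matrix $E$. Hence $P=E^T(M\oplus0)E$, which gives the claims at finite points. Finally, $ZR$ tends to a matrix of rank $r$ as $z\to\infty$. Therefore so does
\[
z^{-d}P=(ZR)^T\,(z^{-d}Z^{-1}MZ^{-1})\,(ZR).
\]
Thus $\deg P\le d$, and $\infty$ is not an eigenvalue.
\end{proof}

\begin{proposition}\label{prop:real}
A vector of nonnegative integers is the count vector of a polynomial satisfying \eqref{eq:data} if and only if {\rm(a)} and {\rm(b)} hold and a profile exists.
\end{proposition}

\begin{proof}
Let $P$ be given. Then $g_j$ is the geometric multiplicity of $t_j$, which gives (a). By Lemma~\ref{lem:local}, $u_j=u(\theta_j)$ and $v_j=v(\theta_j)$ form a profile. A nonzero $r\times r$ minor of $P$, regarded as a binary form of degree $dr$, has $dr$ zeros. So $N+c\le dr$, with equality if $r=n$. The number $c$ is even because $P(\bar z)=P(z)^*$. By \eqref{eq:par} and \eqref{eq:P3}, $N\equiv v_{m+1}-v_1\equiv dr\pmod2$. This proves (b).

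Conversely, assume (a) and (b), and take a profile. If $r=0$, take $P=0$. Let $r\ge1$. A translation of $\theta$ is a real M\"obius change of variable. It preserves the class of functions $H$, the normal rank and all multiplicities. So we may assume that all nodes are finite.

We construct real polynomials $f_1,\dots,f_r$ by prescribing their signs near $-\infty$ and then their zeros from left to right. At the start, $u_1$ of them are positive.

\emph{At a node.} Suppose that $u_j$ of the $f_i$ are positive just before $t_j$. Put
\[
x=u_j-p_j^+,\qquad y=v_j-p_j^+,\qquad e=x+y-g_j=u_j+v_j-r-s_j .
\]
By \eqref{eq:P1}, $0\le x,y\le g_j$. Let $x$ of the positive and $g_j-x$ of the negative polynomials vanish at $t_j$. This leaves $p_j^+$ positive and $p_j^-$ negative values.

If $e\ge0$, give a double zero to $e$ of the $x$ positive ones. If $e<0$, give a double zero to $-e$ of the $g_j-x$ negative ones. This is possible because $0\le y\le g_j$. Let the other zeros be simple. Then $v_j$ polynomials are positive just after $t_j$, and the total order at $t_j$ is $g_j+|e|$. By \eqref{eq:P2} and (a), the number $\mu_j-g_j-|e|$ is even and nonnegative, and it is zero if $g_j=0$. Add it to the order of one of these zeros.

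\emph{Between nodes.} Choose $\nu_j$ distinct points of $(t_j,t_{j+1})$, or of $(t_m,\infty)$ if $j=m$. Use $|u_{j+1}-v_j|$ of them as simple zeros of distinct polynomials, so as to change the number of positive ones from $v_j$ to $u_{j+1}$. An even number of points remain, and we make them simple zeros of $f_1$.

Finally, multiply $f_1$ by a monic real polynomial of degree $c$ with no real zeros. Scale each $f_i$ by a positive constant so that its leading coefficient $\ell_i$ is $\pm1$. Then $\sum_id_i=N+c$, and \eqref{eq:P3} gives
\[
\sum_i\ell_i=2u_{m+1}-r=(-1)^d(2u_1-r)=\sum_i(-1)^{d+d_i}\ell_i .
\]
So the $\ell_i$ with $d_i\not\equiv d\pmod 2$ sum to zero, and Lemma~\ref{lem:degree} provides $P$.
\end{proof}

\subsection{Existence of a profile}
We next eliminate the unknowns $u_j,v_j$. Two standard devices are used: McShane's formula for Lipschitz extensions \cite{McShane}, and the closure of two-variable inequalities under medians (compare \cite{JCC}).

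\begin{proposition}\label{prop:elim}
Assume {\rm(a)} and $N\equiv dr\pmod2$. A profile exists if and only if {\rm(c)}, {\rm(d)} and {\rm(e)} hold.
\end{proposition}

\begin{proof}
The substitution $(i,k,\eps)\mapsto(i+m,k+m,(-1)^d\eps)$ preserves $N(i,k)$ and $L^\eps(i,k)$. It preserves parities because $N\equiv dr\pmod 2$. So in (c) and (e) we may let $i$ range over $\Z$.

\emph{Step 1: a change of variables.} Let $\tau=(-1)^{m+d}$, and choose real numbers $\gamma_j$ with
\[
\gamma_{j+1}-\gamma_j=\tfrac12(-1)^j(s_j-s_{j+1}).
\]
Then $\sigma=\gamma_{j+m}-\tau\gamma_j$ does not depend on $j$. If $\tau=1$, then $\sigma=\sum_{j=1}^m(-1)^js_j$. If $\tau=-1$, we add a constant to all $\gamma_j$ so that $\sigma=0$. Define
\begin{gather*}
x_{2j}=\gamma_j+(-1)^j\Bigl(u_j-\frac{r+s_j}2\Bigr),\qquad x_{2j+1}=\gamma_j-(-1)^j\Bigl(v_j-\frac{r+s_j}2\Bigr),\\
G_{2j}=G_{2j+1}=\Bigl[\gamma_j-\frac{g_j}2,\ \gamma_j+\frac{g_j}2\Bigr],\qquad w_{2j}=\mu_j-g_j,\qquad w_{2j+1}=\nu_j .
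\end{gather*}
We have $x_{2j}-x_{2j+1}=(-1)^j(u_j+v_j-r-s_j)$ and $x_{2j+2}-x_{2j+1}=(-1)^j(v_j-u_{j+1})$. So \eqref{eq:P1}--\eqref{eq:P3} become
\begin{equation}\label{eq:walk}
x_\ell\in G_\ell,\qquad x_{\ell+1}-x_\ell\in\st{w_\ell},\qquad x_{\ell+2m}=\tau x_\ell+\sigma .
\end{equation}

For $\ell\le\ell'$ let $D(\ell,\ell')=D(\ell',\ell)=w_\ell+\dots+w_{\ell'-1}$. Put $T=D(0,2m)=N-\sum_{j=1}^mg_j$. Condition (d) says that $|\sigma|\le T$. Substituting $p_j^\pm=(r-g_j\pm s_j)/2$, and writing $\eta=(-1)^i\eps$, we obtain
\begin{equation}\label{eq:slack}
N(i,k)-L^\eps(i,k)=D(2i+1,2k)+\frac{g_i+g_k}2-\eta(\gamma_k-\gamma_i).
\end{equation}

\emph{Step 2: necessity.} The right-hand side of \eqref{eq:slack} equals
\begin{equation}\label{eq:three}
\bigl[D(2i+1,2k)-\eta(x_{2k}-x_{2i+1})\bigr]+\Bigl[\frac{g_i}2-\eta(x_{2i+1}-\gamma_i)\Bigr]+\Bigl[\frac{g_k}2+\eta(x_{2k}-\gamma_k)\Bigr].
\end{equation}
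For a profile, each bracket is nonnegative by \eqref{eq:walk}. This gives (c). If $\tau=1$, then $|\sigma|=|x_{2m}-x_0|\le T$, which is (d). If $(i,\eps)$ is tight, then $x_{2i+1}=\gamma_i+\eta g_i/2$, that is, $v_i=q_i^\eps$. By \eqref{eq:par}, the parity of $(i,\eps)$ is that of $v_1$. This gives (e).

\emph{Step 3: rounding the intervals.} For $\kappa\in\{0,1\}$, let $\Lambda_\ell^\kappa$ be the set of values of $x_\ell$ that come from integers
\[
v_j\equiv\kappa+C_j,\qquad u_j\equiv\kappa+C_j+\mu_j\pmod2 .
\]
It is a coset of $2\Z$ in $\R$. The endpoints of $G_\ell$ lie in $\Lambda_\ell^0\cup\Lambda_\ell^1$, and
\begin{equation}\label{eq:lattice}
\Lambda^\kappa_{\ell+1}=\Lambda^\kappa_\ell+w_\ell,\qquad\Lambda^\kappa_{\ell+2m}=\tau\Lambda^\kappa_\ell+\sigma,
\end{equation}
where the second identity uses $N\equiv dr\pmod 2$.

Now assume (c)--(e). Let $\kappa$ be the common parity of the tight pairs, or $0$ if there are none, and write $\Lambda_\ell=\Lambda_\ell^\kappa$. Let $\underline x_\ell$ be $\min G_\ell$ rounded up to $\Lambda_\ell$, and let $\overline x_\ell$ be $\max G_\ell$ rounded down to $\Lambda_\ell$. Each endpoint moves by $0$ or $1$. We claim that
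\begin{equation}\label{eq:claim}
\underline x_\ell-\overline x_{\ell'}\le D(\ell,\ell')\qquad\text{for all }\ell,\ell'\in\Z .
\end{equation}

First let $|\ell-\ell'|\le2m$. Let $i\le k$ be the numbers $\lfloor\ell/2\rfloor$ and $\lfloor\ell'/2\rfloor$ in increasing order, so that $k\le i+m$. Choose $\eps$ so that $\eta=1$ if $\ell\ge\ell'$, and $\eta=-1$ otherwise. Then
\begin{equation}\label{eq:unrounded}
\min G_\ell-\max G_{\ell'}\le D(\ell,\ell').
\end{equation}
This is trivial for $i=k$. For $i<k$ it follows from (c), \eqref{eq:slack} and $D(2i+1,2k)\le D(\ell,\ell')$.

The two sides of \eqref{eq:claim} differ by an even integer, by \eqref{eq:lattice}. So \eqref{eq:claim} can fail only if \eqref{eq:unrounded} is an equality and both endpoints have moved. Suppose that \eqref{eq:unrounded} is an equality. If $i=k$, then $g_i=0$, and $w_{2i}=0$ by (a). If $i<k$, then $N(i,k)=L^\eps(i,k)$ and $D(\ell,\ell')=D(2i+1,2k)$. In both cases $(i,\eps)$ is tight and $\Lambda_{\min(\ell,\ell')}=\Lambda_{2i+1}$. The endpoint of $G_{\min(\ell,\ell')}$ that occurs in \eqref{eq:unrounded} is $\gamma_i+\eta g_i/2$, which corresponds to $v_i=q_i^\eps$. By the choice of $\kappa$ it lies in $\Lambda_{2i+1}$, so it has not moved. Hence \eqref{eq:claim} holds.

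Next let $|\ell-\ell'|>2m$. If $\tau=1$, moving $\ell'$ by $2m$ towards $\ell$ lowers the right-hand side of \eqref{eq:claim} by $T$ and changes the left-hand side by $\pm\sigma$. Since $|\sigma|\le T$, the claim follows by induction. If $\tau=-1$, then $\overline x$ has period $4m$. Choose $\ell''\equiv\ell'\pmod{4m}$ with $|\ell-\ell''|\le2m$. The claim follows from $D(\ell,\ell'')\le T\le D(\ell,\ell')$.

\emph{Step 4: constructing the profile.} Call a sequence $y$ a \emph{walk} if $y_\ell\in\Lambda_\ell$ and $|y_{\ell+1}-y_\ell|\le w_\ell$ for all $\ell$. By \eqref{eq:lattice}, a walk has $y_{\ell+1}-y_\ell\in\st{w_\ell}$. Define
\[
y_\ell=\min_{\ell'\in\Z}\bigl(\overline x_{\ell'}+D(\ell,\ell')\bigr).
\]
Every term lies in $\Lambda_\ell$ and is at least $\underline x_\ell$ by \eqref{eq:claim}. So the minimum exists, and $\underline x_\ell\le y_\ell\le\overline x_\ell$. By the triangle inequality for $D$, the sequence $y$ is a walk. If $\tau=1$, then $y_{\ell+2m}=y_\ell+\sigma$, and $x=y$ gives a profile.

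Let $\tau=-1$. Then $y$ has period $4m$, and $y'_\ell=-y_{\ell+2m}$ is another walk with $y'_\ell\in G_\ell$. By \eqref{eq:lattice}, $\Lambda_0+T=-\Lambda_0$, so $\Lambda_0\subset T/2+\Z$.

If $T=0$, then $y$ is constant and $y'=-y$. Hence $0\in G_\ell$ for all $\ell$, and $x=0$ satisfies \eqref{eq:walk}. Since all $\Lambda_\ell=\Lambda_0\subset\Z$, the corresponding $u_j,v_j$ are integers.

If $T\ge1$, let $\xi$ be whichever of $T/2$ and $T/2-1$ lies in $\Lambda_0$. Then
\[
-2\xi\in\st{T}=\st{w_0}+\dots+\st{w_{2m-1}}.
\]
So there is a walk $y''$ with $y''_0=\xi$ and $y''_{\ell+2m}=-y''_\ell$ for all $\ell$, though it may leave the intervals $G_\ell$. Let $x_\ell$ be the median of $y_\ell,y'_\ell,y''_\ell$. The median is one of its arguments and is $1$-Lipschitz for the maximum norm, so $x$ is a walk. It lies between $y$ and $y'$, so $x_\ell\in G_\ell$. Shifting $\ell$ by $2m$ replaces $(y,y',y'')$ by $(-y',-y,-y'')$, so $x_{\ell+2m}=-x_\ell$. Thus $x$ gives a profile.
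\end{proof}

This completes the proof of Theorem~\ref{thm:general}.

\begin{remark}
For $1\le i<k\le m$, the proof of the inequality $N(i,k)\ge L^\eps(i,k)$ uses only Lemma~\ref{lem:local}. It therefore holds for every nonlinear eigenvalue problem given by a Hermitian matrix function that is analytic on an open real interval containing the nodes.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:pencil}}\label{sec:deduce}
By Sylvester's law, $X^*AX$ and $Y^*BY$ range over all Hermitian matrices with the given inertias. Apply Theorem~\ref{thm:general} with $d=1$, $m=2$, $t_1=0$ and $t_2=\infty$. Then $(\mu_1,\nu_1,\mu_2,\nu_2,c)=(n_0,n_+,n_\infty,n_-,n_C)$. For $j=1,2,3,4$, the pairs $(p_j^+,p_j^-)$ are $(a_+,a_-)$, $(b_-,b_+)$, $(a_-,a_+)$, $(b_+,b_-)$. Hence
\begin{align*}
L^\eps(1,2)&=a_\eps+b_\eps-r,& L^\eps(1,3)&=a-2b_{-\eps},\\
L^\eps(2,3)&=a_\eps+b_{-\eps}-r,& L^\eps(2,4)&=b-2a_{-\eps}.
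\end{align*}
So (a)--(c) are equivalent to (i)--(iv), and (d) is void. Assuming these conditions, we show that (e) is equivalent to (v).

Most comparisons of parities hold automatically. To see this, multiply $n$, the $p_j^\pm$ and the count vector by $2$. All parities become even, so the doubled data have a profile by Proposition~\ref{prop:elim}. Halving it gives real numbers $x_\ell\in G_\ell$ with $|x_{\ell+1}-x_\ell|\le w_\ell$ and $x_{\ell+4}=-x_\ell$.

Let $(i,\eps)$ be tight, with parity $\kappa$. If $N(i,k)=L^\eps(i,k)$, all brackets in \eqref{eq:three} vanish. Then $x_{2i+1}\in\Lambda^\kappa_{2i+1}$, and every step from $2i+1$ to $2k$ equals $\eta w_\ell$. So $x_\ell\in\Lambda_\ell^\kappa$ for $2i+1\le\ell\le2k$. If $g_i=0$, the same holds for $\ell=2i,2i+1$. Since $\Lambda^0_\ell$ and $\Lambda^1_\ell$ are disjoint, \eqref{eq:lattice} shows that two equalities give the same parity whenever their ranges of $\ell$ meet modulo $4$.

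The ranges are $\{2,3\}$ and $\{4,5\}$ for $g_1=0$ and $g_2=0$. They are $\{3,4\}$ and $\{5,6\}$ for the two inequalities in (iii), and they contain all residues for those in (iv). So only two comparisons remain.

\emph{The case $g_1=g_2=0$.} Here $r=a=b$ and $n_\infty=0$. The two parities are $a_+$ and $b_-+n_+$. Since $N_{++}-r=|a_+-b_-|$, they agree exactly when the first condition in (v) holds.

\emph{The case $n_+=L^\eps(1,2)$ and $n_-=L^{\eps'}(2,3)$.} The two parities are $q_1^\eps$ and $q_2^{\eps'}+n_++n_\infty$. Substitute the values of $n_\pm$ and use $r\equiv n_++n_0+n_-+n_\infty\pmod 2$. The difference of the parities is then $n_0$ if $\eps'=\eps$, and $n_\infty$ if $\eps'=-\eps$. By (iii), this case arises exactly when both inequalities in (iii) are equalities and
\[
\eps\,(s(A)+s(B))\ge0,\qquad \eps'\,(s(A)-s(B))\ge0 .
\]
Such signs can be chosen equal exactly when $|s(A)|\ge|s(B)|$, and opposite exactly when $|s(A)|\le|s(B)|$. This gives the second condition in (v).\qed

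\begin{remark}
The same deduction applies to every odd grade $d$, with $A=A_0$ and $B=-A_d$. So Theorem~\ref{thm:pencil} also describes the quintuples of odd grade Hermitian polynomials whose trailing and leading coefficients have given inertias. The only change is that in (i) the sum of the five counts is subtracted from $dr$.
\end{remark}

\section{Geometric multiplicities}\label{sec:geom}
The geometric multiplicity of $t_j$ is $g_j$, which is fixed by $r$ and \eqref{eq:data}. Let $\hat\nu_j$ and $\hat c$ be defined like $\nu_j$ and $c$, but with geometric multiplicities. The two ways of counting can be prescribed together.

\begin{theorem}\label{thm:geom}
Let $r,\mu_j,\nu_j,c,\hat\nu_j,\hat c$ be nonnegative integers. Let $\nu_j^\circ$ be the largest integer that is at most $\hat\nu_j$ and congruent to $\nu_j$ modulo $2$. These numbers belong to an $n\times n$ complex Hermitian matrix polynomial of grade $d$ satisfying \eqref{eq:data} if and only if
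\begin{enumerate}
\item conditions {\rm(a)} and {\rm(b)} hold;
\item $\min(1,\nu_j)\le\hat\nu_j\le\nu_j$ for all $j$, $\ \min(1,c)\le\hat c\le c$, and $\hat c$ is even;
\item conditions {\rm(c)}--{\rm(e)} hold with every $\nu_j$ replaced by $\nu_j^\circ$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first condition is necessary by Theorem~\ref{thm:general}, and the second by the definitions and conjugate symmetry. The second also ensures that $\nu_j^\circ\ge0$. The number $o_j$ of zeros of odd order of the eigenfunctions in $(\theta_j,\theta_{j+1})$ satisfies $o_j\le\hat\nu_j$ and $o_j\equiv\nu_j\pmod 2$. By Lemma~\ref{lem:local}, $u_{j+1}-v_j\in\st{o_j}\subseteq\st{\nu_j^\circ}$. So there is a profile for the numbers $\nu_j^\circ$, and Proposition~\ref{prop:elim} gives the third condition.

Conversely, Proposition~\ref{prop:elim} gives such a profile. Carry out the construction of the $f_i$ in Proposition~\ref{prop:real} with $\nu_j^\circ$ distinct simple zeros in the $j$th interval. If $\hat\nu_j=\nu_j^\circ>0$, raise the order of one of them by the even number $\nu_j-\nu_j^\circ$. If $\hat\nu_j=\nu_j^\circ+1$, give $f_1$ a zero of the positive even order $\nu_j-\nu_j^\circ$ at a new point of the interval. Neither operation affects the signs near the nodes or near $\pm\infty$. Choose the final factor of degree $c$ with exactly $\hat c$ distinct nonreal zeros. Lemma~\ref{lem:degree} preserves both multiplicities, so it provides the polynomial.
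\end{proof}

The lower bound \eqref{eq:b5} does not carry over to geometric multiplicities. Its counterpart is as follows.

\begin{corollary}
In the setting of Section~\ref{sec:pencil}, the least possible number of finite real eigenvalues of $A-zB$, counted geometrically, is
\[
b-\min(a,\ b,\ \alpha+\beta,\ 2\alpha+a_0,\ 2\beta+b_0).
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:geom}, the geometric counts satisfy (iii). The geometric multiplicity of $0$ is $r-a\ge b-a$. So \eqref{eq:nR} remains valid, and the lower bound follows. For $\alpha\ge\beta$ it is attained by the pencil used for \eqref{eq:b5}. For $\alpha<\beta$, take $\alpha$ copies of $\left[\begin{smallmatrix}-z&1\\1&z\end{smallmatrix}\right]$ and $k=\min(\beta-\alpha,\,a_0,\,a-2\alpha)$ copies of $\left[\begin{smallmatrix}1&z\\z&0\end{smallmatrix}\right]$ multiplied by $\sign s(A)$. Complete with a diagonal pencil. The geometric count is $b-2\alpha-k=b-\min(\alpha+\beta,\,2\alpha+a_0,\,a)$, so the bound is attained.
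\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Saddle point pencils}
Let $S,M\in\C^{p\times p}$ be positive definite, let $F\in\C^{q\times p}$ have rank $q\ge1$, and put
\[
A=\begin{bmatrix}S&F^*\\F&0\end{bmatrix},\qquad B=\begin{bmatrix}M&0\\0&0\end{bmatrix}.
\]
The inertias are $(p,0,q)$ and $(p,q,0)$, so \eqref{eq:b5} gives $n_R\ge p-q$. This is the exact value, since the finite eigenvalues are those of $S-zM$ compressed to $\ker F$. By contrast, $|s(B)|=p$.

\subsection{A gap in the set of quintuples}
Let $n=5$, and let $A$ and $B$ have inertias $(3,1,1)$ and $(2,1,2)$. Then $N_{++}=N_{+-}=5$ and $|s(A)|>|s(B)|$. By Theorem~\ref{thm:pencil}, the quintuples
\[
(0,2,0,0,3)\qquad\text{and}\qquad(0,4,0,0,1)
\]
both occur for regular pencils. Their midpoint $(0,3,0,0,2)$ satisfies (i)--(iv) with $r=5$, but it violates (v) and does not occur. Hence (v) cannot be replaced by any system of linear inequalities in the counts.

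\subsection{Three shifts}
Let $P$ have inertia $(k,0,n-k)$ at $t_1$ and $t_3$, and inertia $(k-g,g,n-k)$ at a point $t_2$ between them. The outer nodes alone guarantee no eigenvalue in $(t_1,t_3)$. The inequalities (c) for adjacent nodes guarantee none beyond the $g$ eigenvalues at $t_2$. The inequality that involves all three nodes gives
\[
N(1,3)\ge L^+(1,3)=k+k-n+\bigl(n-2(k-g)\bigr)=2g .
\]

\end{document}
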